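# Label Recovery from Repeated *N*-Tuples with *M* Positives: Exact Limits for Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In NTMP learning, instances are grouped into $n$-tuples with exactly $m$ positives, and the individual labels are withheld. We ask how much those labels remain hidden when the same training set is grouped $d$ times and the features are public. We determine the limiting conditional entropy per label for every tuple composition, every $d$, any number of classes and arbitrary class-conditional distributions. It is the maximum of an explicit functional built from a single tuple. The key step is that the information in an exact-count tuple is concave in the distribution of prior beliefs about its members, which follows from Alexandrov's inequality for permanents. The formula gives an exact criterion for label recovery and, for generic fractions of revealed labels, the Bayes error. For several families of compositions, it bounds how strongly regrouping can amplify the features. For long tuples it has a closed form, indexed by partitions of the classes.

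## 1 Introduction

Aggregate supervision is attractive when individual labels are expensive or sensitive. Zhang, Li, Hua and Yang [1] study tuples of length $n$ with exactly $m$ positives (NTMP). They flatten the tuples, add an unlabeled pool with prior $\pi\ne m/n$, and obtain an unbiased risk estimator. Privacy is one of their motivations.

Their experiments form tuples without replacement from a fixed training split, with total length equal to the size of the split. The construction is then repeated independently. If each construction uses every instance once, the class proportion must equal $m/n$, so flattening reveals nothing. Different constructions, however, impose overlapping constraints on the same labels. This leads to our question:

*Given the features and $d$ independent tuple constructions on one training set, exactly how much uncertainty about the labels remains?*

Subtracting a fixed amount of information per tuple does not answer it. The value of a tuple depends on what the features and all the other tuples already say about its members.

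**Our contributions.**

- **Concavity of tuple information.** Exact-count constraints satisfy a concavity inequality for every composition and every number of classes (Lemma 1).
- **An exact formula.** We find the limiting label entropy with no symmetry or regularity assumption on the features (Theorem 2).
- **Bayes error and recovery.** A maximizer of the formula describes the posterior of an individual label, and the maximum vanishes exactly when a small labeled seed recovers the rest (Theorem 3).
- **Explicit consequences.** We bound the amplification of the features (Corollary 4) and solve the long-tuple limit (Theorem 5).

Sec. 2 fixes notation and reviews earlier work. Sec. 3 presents the model and results, and Sec. 4 concludes. The longer proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Labels and Channels

We allow $K\ge2$ classes. Each tuple has $m_a\ge1$ members of class $a$. Put $n=\sum_am_a$ and $\alpha_a=m_a/n$, and let $\mathcal Y_T\subset[K]^n$ be the set of label vectors with this composition. NTMP is the case $K=2$. A set of instances is *balanced* if its class proportions equal $\alpha$. Logarithms are natural, and $h_0$ is the entropy of $\alpha$.

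A *channel* is a noisy observation of one label with prior $\alpha$. We identify it with the law $V$ of the resulting posterior vector $\mu$. Channels thus form the weakly compact convex set $\mathcal V$ of laws on the probability simplex with mean $\alpha$. Given label $a$, the vector $\mu$ has law $(\mu(a)/\alpha_a)V(d\mu)$. A convex combination of channels selects one at random and reports which was used.

| Symbol | Meaning |
|---|---|
| $h(V)$ | Conditional entropy of the label given the output of $V$ |
| $U*V$ | Conditionally independent observations through $U$ and $V$ |
| $J(U,V)$ | $h(U)-h(U*V)$, the information that $V$ adds to $U$ |
| $\delta_\alpha$, $\mathsf I$ | The uninformative channel and the channel revealing the label |
| $P$ | The feature channel, given by the class-conditionals $p_1,\dots,p_K$ |

### 2.2 Related Work

**Aggregate supervision.** The guarantees in [1] concern independent tuples of fresh instances. Overlapping counts on a fixed population appear in the pooled-data problem, where Scarlett and Cevher [2] found the sharp threshold for large pools without features. Theorem 5 recovers their constant as its featureless case.

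**Occupation problems and planted matchings.** Without features, our binary model is a planted regular occupation problem. Such problems were studied by the cavity method in [3], and satisfiability thresholds for small $m$ were proved in [4, 5]. With features and $m=1$, it is a planted perfect matching in a weighted regular $d$-partite hypergraph. Rigorous results for related graph models, corresponding to $d=2$, are in [6, 7]. The weighted hypergraph problem was analyzed non-rigorously in [8].

**Mutual information on sparse graphs.** Theorem 2 is a replica-symmetric formula of the kind proved by Coja-Oghlan, Krzakala, Perkins and Zdeborová [9], and extended to prescribed degrees in [10]. These are the closest results we know. They assume strictly positive constraint weights, a balance condition relative to uniform labels, and a convexity hypothesis to be checked for each model. They do not cover exact counts with arbitrary features.

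We borrow their strategy: interpolation in one direction [9, 11], the Aizenman–Sims–Starr scheme in the other [12], and pinning to weaken correlations [13]. What is new is the concavity of all exact-count constraints and an entropy argument that handles hard constraints directly.

## 3 Label Uncertainty under Repeated Tuples

### 3.1 Data Generation

Let $N$ be a multiple of $n$, and let $Y\in[K]^N$ be a uniformly random balanced labeling. Given $Y$, draw the following independently:

- features $X_i\sim p_{Y_i}$ for $i\in[N]$;
- for each *round* $t\in[d]$, a uniformly random ordered partition of $[N]$ into ordered tuples with label vectors in $\mathcal Y_T$.

The data $D_N$ consist of the features and the $d$ partitions. The composition, $d$ and $P$ stay fixed as $N\to\infty$.

### 3.2 The Information in One Tuple

Draw $L$ uniformly from $\mathcal Y_T$, and observe each $L_j$ through an independent copy of $V$, obtaining $O_j$. Let $\widehat V$ be the channel that observes $L_1$ through $O_2,\dots,O_n$. Define

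$$
T(V)=n\,h(V)-H(L\mid O),
$$

$$
\Gamma(V)=\frac1n\Big[\sum_{j=1}^nH(L_j\mid O)-H(L\mid O)\Big]=\frac{T(V)}n-J(V,\widehat V).
$$

Here $T(V)$ measures the information in a tuple whose members were already observed through $V$. The quantity $\Gamma(V)\in[0,\ln K]$ is the remaining total correlation per member.

**Lemma 1 (Concavity of tuple information).** *The function $T$ is concave on $\mathcal V$. For all $U,V\in\mathcal V$,*

$$
\frac{T(U)}n\le J(U,\widehat V)+\Gamma(V),\tag{1}
$$

*with equality when $U=V$.*

*Proof.* Put

$$
Z(\mu_1,\dots,\mu_n)=\sum_{y\in\mathcal Y_T}\prod_j\mu_j(y_j),\qquad z=Z(\alpha,\dots,\alpha),\qquad\Lambda(x)=x\ln x.
$$

Suppose member $j$ is observed through $V_j$. The posterior vectors have density $Z/z$ with respect to $\bigotimes_jV_j$, and the posterior of $L$ is $\prod_j\mu_j(L_j)/Z$. Hence

$$
T(V_1,\dots,V_n):=\sum_jh(V_j)-H(L\mid O)=-\mathbb E\ln Z=-\frac1z\int\Lambda(Z)\,dV_1\cdots dV_n.\tag{2}
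$$

This expression is symmetric and multilinear. Fix $\mu_3,\dots,\mu_n$ and put $Q(\mu,\mu')=Z(\mu,\mu',\mu_3,\dots,\mu_n)$. Differentiating twice along a segment, it suffices to show that

$$
\iint\Lambda(Q(\mu,\mu'))\,d\sigma(\mu)\,d\sigma(\mu')\ge0,\qquad\sigma=U-V.\tag{3}
$$

Alexandrov's inequality [14] states that, for nonnegative rows $x,r_3,\dots,r_n$ and any real row $y$,

$$
\operatorname{per}(x,y,r_3,\dots,r_n)^2\ge\operatorname{per}(x,x,r_3,\dots,r_n)\operatorname{per}(y,y,r_3,\dots,r_n).
$$

Now $Z\prod_am_a!$ is the permanent of the matrix whose $j$th row repeats $\mu_j(a)$ exactly $m_a$ times. Therefore $Q(\mathbf 1,y)^2\ge Q(\mathbf1,\mathbf1)Q(y,y)$ for every $y\in\mathbb R^K$.

If $Q(\mathbf1,\mathbf1)=0$, then $Q=0$ and (3) is trivial. Otherwise let $\ell=Q(\mathbf1,\mu)/\sqrt{Q(\mathbf1,\mathbf1)}$, and define $\ell'$ likewise from $\mu'$. The bilinear form $R=\ell\ell'-Q$ is positive semidefinite. Since $Q\ge0$ on the simplex, Cauchy–Schwarz gives $|R|\le\ell\ell'$ there. Expanding $\Lambda(1-x)$ on $[-1,1]$ yields

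$$
\Lambda(Q)=Q\ln\ell+Q\ln\ell'-R+\sum_{j\ge2}\frac{R^j}{j(j-1)(\ell\ell')^{j-1}},
$$

where every term is zero if $\ell\ell'=0$. The terms are bounded and the series converges uniformly.

Each of the first three terms is linear in one argument. It integrates to zero because $U$ and $V$ have the same mean. Each remaining term is a positive semidefinite kernel by the Schur product theorem. This proves (3).

The chain rule gives

$$
T(U,V,\dots,V)=J(U,\widehat V)+(n-1)h(V)-H(L_{2:n}\mid L_1,O_{2:n}).\tag{4}
$$

So the derivative of $T$ at $V$ in direction $U-V$ is $n[J(U,\widehat V)-J(V,\widehat V)]$. The tangent inequality for the concave function $T$ is (1). ∎

### 3.3 The Exact Formula

For $\mathbf V=(V_1,\dots,V_d)\in\mathcal V^d$, define

$$
\mathcal B_P(\mathbf V)=h(P*\widehat V_1*\cdots*\widehat V_d)-\sum_{t=1}^d\Gamma(V_t),\qquad f(P)=\max_{\mathbf V\in\mathcal V^d}\mathcal B_P(\mathbf V).
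$$

Each entropy here is the integral of a bounded continuous function against a product of the channel laws. Thus $\mathcal B_P$ is continuous and the maximum exists.

**Theorem 2 (Limiting label entropy).** *For every composition, every $d\ge1$ and every feature channel $P$,*

$$
\lim_{N\to\infty}\frac1NH(Y\mid D_N)=f(P).
$$

The full proof is in Appendix A.

**Remarks.** (i) Every trial $\mathbf V$ certifies a lower bound on the uncertainty facing any observer, regardless of computing power. (ii) The function $f$ is a maximum of affine functions of $P$, so it is convex. Pooling cohorts of different feature quality before forming tuples therefore reveals at least as much as grouping each cohort separately.

### 3.4 Bayes Error and Recovery

Let $D_N^\varepsilon$ also reveal each label independently with probability $\varepsilon$. This replaces $P$ by $P_\varepsilon=(1-\varepsilon)P+\varepsilon\mathsf I$. The revealed labels remove ambiguities such as a global exchange of two classes.

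**Theorem 3 (Posterior and recovery criterion).**

*(i) For all but countably many $\varepsilon\in(0,1)$, there is a maximizer $\mathbf V$ of $\mathcal B_{P_\varepsilon}$ such that the law of $\Pr(Y_1=\cdot\mid D_N^\varepsilon)$ converges weakly to*

$$
W=P_\varepsilon*\widehat V_1*\cdots*\widehat V_d.
$$

*In particular, the smallest expected fraction of misclassified training instances tends to $1-\mathbb E_{\mu\sim W}\max_a\mu(a)$.*

*(ii) That fraction tends to zero for every $\varepsilon>0$ if and only if $f(P)=0$.*

The full proof is in Appendix B.1.

### 3.5 Amplification of the Features

Put

$$
c=1-\frac{\ln|\mathcal Y_T|}{nh_0},\qquad\text{so that}\quad\Gamma(\delta_\alpha)=c\,h_0.
$$

**Corollary 4 (Amplification bound).** *Suppose the composition is $(1,n-1)$, $(m,m)$ or $(1,\dots,1)$. If $dc<1$, then for every feature channel,*

$$
\limsup_{N\to\infty}I(Y_1;D_N)\le\frac{I(Y_1;X_1)}{1-dc}.
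$$

*If $dc\ge1$, then $f(P)=0$ for every $P$.*

The full proof is in Appendix B.2.

**Takeaways.** For the setting $(n,m)=(3,1)$ of [1], $c\approx0.4247$. Two constructions multiply the information about a label by at most $6.64$. Three constructions, with any positive fraction of revealed labels, determine almost all the others even without features.

### 3.6 Long Tuples

For a partition $\Pi$ of the classes, let $\Pi(a)$ be the block containing $a$.

**Theorem 5 (Closed form for long tuples).** *Fix $\alpha$ and $P$. Let $n,d\to\infty$ with $d\ln n/(2n)\to\theta\in(0,\infty)$. Then*

$$
f(P)\longrightarrow\max_\Pi\Big\{H\big(Y_1\mid X_1,\Pi(Y_1)\big)-\theta\,(K-|\Pi|)\Big\}.
$$

The full proof is in Appendix B.3.

**Takeaways.** For two classes the limit is $(H(Y_1\mid X_1)-\theta)_+$. The uncertainty is therefore exhausted after about $2nH(Y_1\mid X_1)/\ln n$ rounds. With more classes the limit is piecewise linear, and it reaches zero at

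$$
\theta^\star=\max_{|\Pi|<K}\frac{H(Y_1\mid X_1,\Pi(Y_1))}{K-|\Pi|}.
$$

A single pair of classes that the features confuse can determine this threshold.

## 4 Conclusion

We determined how much label uncertainty survives repeated exact-count grouping in the presence of arbitrary features. The problem is tractable because the tuple likelihood is a permanent, which makes the information in a tuple concave.

**Limitations and future work.** (i) For short tuples the formula is an optimization over distributions, and we give no general closed form. (ii) Theorem 3 uses a positive fraction of revealed labels, although Theorem 2 does not. (iii) The results concern information, and we do not claim that an efficient algorithm attains the Bayes error.

## Appendix A. Proof of Theorem 2

### A.1 Attaching a Bounded Structure

Fix $\delta\in(0,1)$ and an integer $M$. Let $Y\in[K]^N$ be random. Suppose that data $D_0$ determine *free sets* $F_1,\dots,F_d\subset[N]$, each almost surely balanced and of size at least $\delta N$.

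We *pin* labels as follows. Draw $s$ uniformly from $\{0,\dots,M-1\}$, and reveal the labels at $s$ independent uniform indices. Call the resulting data $D$. Pinning changes the entropy by at most $M\ln K$.

Let $U_t$ be the empirical law of the posteriors $\Pr(Y_i=\cdot\mid D)$ over $i\in F_t$. Since $F_t$ is balanced, $U_t\in\mathcal V$.

A *gadget* has $r$ slots, with slot $j$ assigned to a round $t_j$. It carries a triple $(L,\Xi,O)$ independent of $(Y,D)$. Here $L\in[K]^r$ gives the slot labels, $\Xi$ is a hidden variable with finitely many values, and $O$ is an observation. To attach the gadget, choose indices $I_j\in F_{t_j}$ uniformly subject to $Y_{I_j}=L_j$ and to being distinct within each round. Put

$$
\Delta=H(Y,\Xi\mid D,I,O)-H(Y\mid D).
$$

Below, $\mathrm{err}$ denotes any quantity with $\lim_{M\to\infty}\limsup_{N\to\infty}|\mathrm{err}|=0$, uniformly over the law of $(Y,D_0)$.

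**Lemma A.1.** *For a gadget of fixed size, $\Delta=O(1)$. If each $L_j$ has law $\alpha$, then*

$$
\Delta=\mathbb E\Big[H(L,\Xi\mid O,O')-\sum_{j=1}^rh(U_{t_j})\Big]+\mathrm{err}.\tag{5}
$$

*Inside the brackets the $U_t$ are held fixed, and the $O'_j$ observe the $L_j$ independently through $U_{t_j}$. The law of $(L,\Xi)$ may depend on $N$ if it converges to such a law and the kernel generating $O$ is fixed. In that case (5) is evaluated at the limit.*

*Proof.* Let $u$ be the uniform law on index vectors with $i_j\in F_{t_j}$ that are distinct within rounds. Let $\rho_i$ be the posterior of $Y_i=(Y_{i_1},\dots,Y_{i_r})$ given $D$. Because the free sets are balanced,

$$
\Pr(Y=y,I=i,\Xi=\xi\mid D)=\Pr(Y=y\mid D)\,u(i)\,w(y_i,\xi),
$$

where

$$
w(l,\xi)=\big(1+O(1/N)\big)\frac{\Pr(L=l,\Xi=\xi)}{\prod_j\alpha_{l_j}}.
$$

Given $(D,I,L,\Xi,O)$, the posterior of $Y$ is its posterior given $D$, conditioned on $Y_I=L$. Hence

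$$
\Delta=H(L,\Xi\mid D,I,O)+\mathbb E\ln\rho_I(L)=\mathbb E\,\mathbb E_{i\sim u}\,\varphi(\rho_i,w),
$$

with

$$
\varphi(\rho,w)=\mathsf H(\rho w)+\sum_{l,\xi}w(l,\xi)\rho(l)\ln\rho(l).
$$

Here $\mathsf H(\lambda)$ is the total mass of $\lambda$ times $H(L,\Xi\mid O)$ under the prior proportional to $\lambda$. The function $\varphi$ is continuous, including where $\rho$ or $w$ vanishes. Its arguments lie in a compact set, so $\Delta=O(1)$.

Let $b_s\in[0,\ln K]$ be the conditional entropy of the label at a fresh uniform index, given that index, $D_0$ and $s$ pins. The sequence $b_s$ is nonincreasing. For $i$ uniform on $[N]^r$, the chain rule gives

$$
\mathbb E\,\mathrm{KL}\Big(\rho_i\,\Big\|\,\bigotimes_j\Pr(Y_{i_j}=\cdot\mid D)\Big)=\frac1M\sum_{s<M}\sum_{j<r}(b_s-b_{s+j})\le\frac{r^2\ln K}M.
$$

For large $N$, the density of $u$ with respect to the uniform law is at most $2\delta^{-r}$. Also, $u$ is within $O(1/N)$ in total variation of independent sampling from the free sets. By Pinsker's inequality and uniform continuity, we may replace $\rho_i$ by $\bigotimes_j\mu_j$, with independent $\mu_j\sim U_{t_j}$, at cost $\mathrm{err}$. We may also replace $w$ by its limit.

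The resulting weight is

$$
\Pr(L=l,\Xi=\xi)\prod_j\frac{\mu_j(l_j)}{\alpha_{l_j}}\,U_{t_j}(d\mu_j).
$$

This is the joint law of $(L,\Xi,O')$. The two terms of $\varphi$ therefore average to the two terms of (5). ∎

### A.2 The Lower Bound

Fix $\mathbf V$ and a multiple $k$ of $n$. In each round keep only the first $\lfloor(1-\delta)N/k\rfloor$ *blocks*, where a block consists of $k/n$ tuples. The uncovered instances form the free set of that round. Given the kept data, the discarded tuples depend on $Y$ only through the labels of the free sets. Discarding them raises the entropy by at most $d(\delta N+k)\ln K$. Add the pins.

A *group* in round $t$ is a uniformly chosen balanced sequence of $k$ free instances, each observed independently through $\widehat V_t$. We replace the blocks by groups one at a time.

Blocks and groups use the same number of instances from each class. Any one of them can therefore be regarded as attached last, and Lemma A.1 applies to the data with that one removed. Attaching a block gives

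$$
\Delta_{\rm block}=-\frac kn\,\mathbb E\,T(U_t)+\mathrm{err}.
$$

Attaching a group gives, by subadditivity of entropy,

$$
\Delta_{\rm group}\le-k\,\mathbb E\,J(U_t,\widehat V_t)+\mathrm{err}.
$$

By (1), $\Delta_{\rm block}\ge\Delta_{\rm group}-k\Gamma(V_t)+\mathrm{err}$. Summing over the replacements,

$$
H(Y\mid\text{block data})\ge H(Y\mid\text{group data})-N\sum_t\Gamma(V_t)+N\,\mathrm{err}.\tag{6}
$$

To bound the right side from below, reveal more data. Observe every instance through every $\widehat V_t$. Extend the groups of each round to a partition into at most $N/k+1$ balanced sequences of length at most $k$.

The number of balanced label vectors of length $g$ lies between $e^{gh_0}(g+1)^{-K}$ and $e^{gh_0}$. Given $Y$, each extended partition is therefore uniform on a fraction at least $(k+1)^{-K(N/k+1)}$ of all orderings. Comparing with a uniform ordering shows that it supplies at most $K(N/k+1)\ln(k+1)$ nats about $Y$.

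The features and channel outputs are independent across instances given $Y$. They supply at most $N[h_0-h(P*\widehat V_1*\cdots*\widehat V_d)]$ nats. Since $H(Y)=Nh_0-o(N)$, letting $N\to\infty$ and then $M\to\infty$ in (6) gives

$$
\liminf_N\frac{H(Y\mid D_N)}N\ge\mathcal B_P(\mathbf V)-d\delta\ln K-\frac{dK\ln(k+1)}k.
$$

Let $k\to\infty$ and $\delta\to0$, and maximize over $\mathbf V$.

### A.3 The Upper Bound

Take $\delta$ rational and a multiple $k$ of $n$ such that $(1-\delta)k/n$ is an integer. Let $H_N$ be the label entropy given the features, the pins, and the first $q_N=\lfloor(1-\delta)N/n\rfloor$ tuples of each round. Then $H(Y\mid D_N)\le H_N+M\ln K$. We bound $H_{N+k}-H_N$.

**Step 1: separating $k$ instances.** In the model of size $N+k$, reveal a uniformly chosen balanced $k$-set. The information it supplies is at most minus the logarithm of the probability that a uniform $k$-set is balanced. This is at most $K\ln(k+1)+o(1)$.

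By symmetry, we may take the set to be the last $k$ instances, which we call *new*. Their label vector $\Xi$ and the old label vector are then independent, uniform and balanced. Restricting the pins to old instances changes the entropy by $O(M^2k/N)$.

**Step 2: a common base model.** A round can be generated by drawing independent uniform label vectors from $\mathcal Y_T$ and filling the positions of each class by a uniform injection. Condition on the *pattern*, meaning the record of which positions each new instance occupies. The pattern is part of the data.

In each round, at least $q_{N+k}-k$ tuples contain no new instance. Take the first $q_{N+k}-k$ of them, together with the old features and the pins, as the *base model*. Given $Y$ and the label vectors, the probability of a pattern depends only on $\Xi$ and on whether the occupied positions have the right labels. The base model is therefore exactly the model on $N$ instances with $q_{N+k}-k$ tuples per round. It is independent of the pattern and of $\Xi$.

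The remaining $k$ tuples per round form a gadget. Its slots are the positions filled by old instances, its hidden variable is $\Xi$, and its observation consists of the new features.

**Step 3: evaluating the gadget.** Two new instances share a tuple with probability $O(1/N)$. Such patterns contribute $o(1)$, because $\Delta=O(1)$.

Consider any other pattern. In each round, a covered new instance of class $a$ contributes a factor $(1+o(1))\alpha_a/(\alpha_aN)$ to its probability. An uncovered one contributes $\delta+o(1)$. Neither factor depends on $a$ in the limit. So $\Xi$ is asymptotically uniform and balanced given the pattern, each slot label has limiting law $\alpha$, and (5) applies.

Let $A_i$ be the set of rounds covering new instance $i$. Let $k_t$ be the number of new instances covered in round $t$. In (5), write

$$
H(L,\Xi\mid O,O')=H(\Xi\mid O,O')+H(L\mid\Xi,O').
$$

The first term is at most $\sum_ih\big(P*\mathop{*}_{t\in A_i}\widehat U_t\big)$. The second splits over tuples. After subtracting $h(U_t)$ per slot, a tuple without a new instance contributes $-T(U_t)$. By (4), a tuple with one contributes $J(U_t,\widehat U_t)-T(U_t)$. The increment over the base model is thus at most

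$$
\mathbb E\Big[\sum_ih\big(P*\mathop{*}_{t\in A_i}\widehat U_t\big)+\sum_t\big(k_tJ(U_t,\widehat U_t)-kT(U_t)\big)\Big]+\mathrm{err}.\tag{7}
$$

**Step 4: comparison.** The model defining $H_N$ adds $k-(1-\delta)k/n$ ordinary tuples per round to the same base model. Its increment is

$$
-\Big(k-\frac{(1-\delta)k}n\Big)\sum_t\mathbb E\,T(U_t)+\mathrm{err}.\tag{8}
$$

The pattern is independent of $\mathbf U=(U_1,\dots,U_d)$. Moreover, $\mathbb Ek_t\to(1-\delta)k$ and $\Pr(A_i\ne[d])\le d\delta+o(1)$. Subtract (8) from (7), and use $\Gamma=T/n-J$ and $0\le h,\Gamma\le\ln K$. Including the cost of Step 1,

$$
H_{N+k}-H_N\le k\,\mathbb E\,\mathcal B_P(\mathbf U)+2kd\delta\ln K+K\ln(k+1)+\mathrm{err}.
$$

Bound $\mathcal B_P(\mathbf U)$ by $f(P)$, telescope along each residue class modulo $k$, and let $M\to\infty$. This gives

$$
\limsup_N\frac{H(Y\mid D_N)}N\le f(P)+2d\delta\ln K+\frac{K\ln(k+1)}k.
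$$

Letting $k\to\infty$ and then $\delta\to0$ completes the proof. ∎

## Appendix B. Proofs of the Consequences

### B.1 Proof of Theorem 3

Put $g_N(\varepsilon)=H(Y\mid D_N^\varepsilon)/N$ and $g(\varepsilon)=f(P_\varepsilon)$. Let $e_N(\varepsilon)$ be the conditional entropy of $Y_1$ given $D_N^\varepsilon$ when $Y_1$ itself is not revealed. Differentiating in the reveal probability of each instance gives $g_N'=-e_N$. Since $e_N$ is nonincreasing, $g_N$ is convex.

By Theorem 2, $g_N\to g$. So $g$ is convex and differentiable outside a countable set. At a point of differentiability,

$$
e_N(\varepsilon)\to-g'(\varepsilon),\qquad\lim_{\eta\downarrow0}\limsup_N\big[e_N(\varepsilon)-e_N(\varepsilon+\eta)\big]=0.\tag{9}
$$

**(i)** Fix such an $\varepsilon$. Let $W$ be a subsequential limit of the posterior laws, and write $W_{\mathbf V}=P_\varepsilon*\widehat V_1*\cdots*\widehat V_d$.

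Take any channel $R$, and observe each instance through it with probability $\eta$. The derivative in $\eta$ of the entropy per instance is $-I(Y_1;R_1\mid D_N^\varepsilon,R')$. Here $R_1$ is an observation of instance 1, and $R'$ collects the added observations of the others. Since $R'$ can be simulated from labels revealed at rate $\eta$,

$$
0\le I(Y_1;R_1\mid D_N^\varepsilon)-I(Y_1;R_1\mid D_N^\varepsilon,R')\le I(Y_1;R'\mid D_N^\varepsilon)\le e_N(\varepsilon)-e_N(\varepsilon+\eta).
$$

By Theorem 2, the perturbed entropy per instance tends to $\max_{\mathbf V}[\mathcal B_{P_\varepsilon}(\mathbf V)-\eta J(W_{\mathbf V},R)]$. Integrate the derivative over $[0,\eta]$, divide by $\eta$, and let $N\to\infty$ and then $\eta\to0$. By (9), continuity and compactness,

$$
J(W,R)=\min_{\mathbf V\in\arg\max\mathcal B_{P_\varepsilon}}J(W_{\mathbf V},R).\tag{10}
$$

For rational $r\in(0,1)^K$, let $R_r$ output a Bernoulli$(r_a)$ variable on class $a$. Let $R$ be a convex combination of all the $R_r$ with positive weights, and let $\mathbf V$ attain the minimum in (10) for $R$. Then $J(W,R_r)\le J(W_{\mathbf V},R_r)$ for every $r$, and the weighted sums agree. So equality holds for every $r$.

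With $h_2$ the binary entropy, $J(W,R_r)=\mathbb E_Wh_2(\langle r,\mu\rangle)-\sum_a\alpha_ah_2(r_a)$. Hence $W$ and $W_{\mathbf V}$ give the same expectation to $h_2(\langle r,\mu\rangle)$, and by continuity this holds for all $r\in(0,1)^K$. Every derivative of $h_2$ at $1/3$ is nonzero. Expanding around $r=\frac13\mathbf1$ shows that the two laws have the same moments. Thus every subsequential limit equals $W_{\mathbf V}$.

**(ii)** If $f(P)=0$, then $g\equiv0$, and (9) gives $e_N(\varepsilon)\to0$ for every $\varepsilon\in(0,1)$. The Bayes error then vanishes. Conversely, vanishing error gives $g(\varepsilon)=0$ by Fano's inequality and subadditivity. Since $f(P)\le g(\varepsilon)+\varepsilon\ln K$, it follows that $f(P)=0$. ∎

### B.2 Proof of Corollary 4

Put $\kappa=1-c$. For the listed compositions and all probability vectors $\mu_j$,

$$
\sum_{y\in\mathcal Y_T}\prod_j\mu_j(y_j)^\kappa\le1.\tag{11}
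$$

This follows from published inequalities:

- For $(1,n-1)$, it is Ivanisvili's inequality [15, Lemma 3].
- For $(1,\dots,1)$, it is the permanent bound of Bristiel and Caputo [16, Corollary 1.14].
- For $(m,m)$, Kovač [17] proved that $\sum_j\binom mj^2p^{2\kappa j}(1-p)^{2\kappa(m-j)}\le1$ for $p\in[0,1]$. By Parseval's identity, $(1-p)^\kappa+p^\kappa e^{i\phi}$ has norm at most one in $L^{2m}(d\phi/2\pi)$. Fourier inversion and Hölder's inequality give (11).

Apply (11) to the marginals of any random $L\in\mathcal Y_T$. Gibbs' inequality gives $H(L)\le\kappa\sum_jH(L_j)$. Using this conditionally on the observations,

$$
\Gamma(U)\ge c\,h(U*\widehat U)\qquad\text{for all }U\in\mathcal V.\tag{12}
$$

Let $g$ be differentiable at $\varepsilon$, and put $\bar h=-(1-\varepsilon)g'(\varepsilon)$. By (9), $H(Y_1\mid D_N^\varepsilon)\to\bar h$. For a maximizer $\mathbf V$, the affine function $\varepsilon'\mapsto\mathcal B_{P_{\varepsilon'}}(\mathbf V)$ touches $g$ from below at $\varepsilon$. Comparing slopes shows that every maximizer has $h(W_{\mathbf V})=\bar h$.

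Fix a maximizer and a round $t$, and put $U=P_\varepsilon*\mathop{*}_{s\ne t}\widehat V_s$. By (1),

$$
h(U*\widehat V_t)-\Gamma(V_t)\le h(U)-T(U)/n=h(U*\widehat U)-\Gamma(U).
$$

Replacing $V_t$ by $U$ therefore gives another maximizer. It follows that $h(U*\widehat U)=\bar h$ and, by (12), $\Gamma(V_t)=\Gamma(U)\ge c\bar h$. Summing over $t$ gives

$$
g(\varepsilon)\le(1-dc)\,\bar h.
$$

If $dc\ge1$, then $g(\varepsilon)=0$, and letting $\varepsilon\to0$ gives $f(P)=0$.

If $dc<1$, the trial choice $V_t=\delta_\alpha$ gives $g(\varepsilon)\ge h(P_\varepsilon)-dc\,h_0$. Hence

$$
h_0-\bar h\le\frac{h_0-h(P_\varepsilon)}{1-dc}.
$$

Use $I(Y_1;D_N)\le I(Y_1;D_N^\varepsilon)$ and let $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 5

For the lower bound, let every $V_t$ reveal exactly the block of $\Pi$ containing the label. Then $\widehat V_t=V_t$. Stirling's formula gives $n\Gamma(V_t)=\frac12(K-|\Pi|)\ln n+O(1)$, which yields the value claimed for $\Pi$.

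For the upper bound, associate a graph on $[K]$ with each channel $V$. Join $a\ne b$ if $\mathbb E_V\mu(a)\mu(b)\ge(\ln n)^{-2}$, and let $\nu(V)$ be the number of components. All estimates below are uniform in the channels.

**Step 1: connected classes make $\Gamma$ large.** We claim that

$$
n\Gamma(V)\ge\tfrac12\big(K-\nu(V)\big)\ln n-o(\ln n).\tag{13}
$$

By $\Gamma\ge0$ and Jensen's inequality in (2),

$$
nJ(V,\widehat V)\le T(V)\le-\ln z\le K\ln(n+1).
$$

Put $s=1/\ln n$ and $U=sV+(1-s)\mathsf I$. Then $J(U,\widehat V)=sJ(V,\widehat V)$, so (1) gives $n\Gamma(V)\ge T(U)-O(1)$.

Observe a tuple through $U$, and put $S_{ab}=\sum_j\mu_j(a)\mu_j(b)$. We have

$$
\Big|\sum_a\mu(a)e^{i\phi_a}\Big|^2=1-2\sum_{a<b}\mu(a)\mu(b)\big(1-\cos(\phi_a-\phi_b)\big).
$$

Let $\mathcal F$ be a spanning forest of the graph of $V$. Fourier inversion gives

$$
Z\le\int_{[-\pi,\pi]^K}\exp\Big(-\sum_{ab\in\mathcal F}S_{ab}\big(1-\cos(\phi_a-\phi_b)\big)\Big)\frac{d\phi}{(2\pi)^K}\le\prod_{ab\in\mathcal F}S_{ab}^{-1/2}.
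$$

The last step uses independence of the angle differences along a forest, and $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$.

Given the labels, $S_{ab}$ is a sum of independent variables in $[0,1]$. For $ab\in\mathcal F$ its mean is at least $n/(\ln n)^3$, and it exceeds half its mean with probability $1-o(1)$. Since $Z\le1$ always, $T(U)=-\mathbb E\ln Z$, and $|\mathcal F|=K-\nu(V)$, claim (13) follows.

**Step 2: separated classes can be distinguished.** Suppose a component $A$ contains $a$ but not $b$. Then

$$
\mathbb E\big(\mu(A)-\mathbf1\{\text{label}\in A\}\big)^2=\mathbb E\,\mu(A)\mu(A^c)\le\frac{K^2}{(\ln n)^2}.
$$

Consider the statistic $\sum_{j\ge2}\mu_j(A)$ of the observations defining $\widehat V$. Its mean given $L_1=b$ exceeds its mean given $L_1=a$ by $1-o(1)$. Its variance is $O(n/(\ln n)^2)$ in both cases.

Suppose $a$ and $b$ lie in different components in at least $d/\sqrt{\ln n}$ rounds. Summing the statistics over those rounds and applying Chebyshev's inequality distinguishes $a$ from $b$ with error $O((\ln n)^{-1/2})$.

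**Step 3: choosing the partition.** Given $\mathbf V$, let $\Pi$ be generated by the pairs separated in fewer than $d/\sqrt{\ln n}$ rounds. By Step 2, the channels $\widehat V_t$ determine the block of the label with error $o(1)$. Fano's inequality gives

$$
h(P*\widehat V_1*\cdots*\widehat V_d)\le H(Y_1\mid X_1,\Pi(Y_1))+o(1).
$$

In all but $K^2d/\sqrt{\ln n}$ rounds, each block of $\Pi$ lies within one component, so $\nu(V_t)\le|\Pi|$. By (13),

$$
\sum_t\Gamma(V_t)\ge\theta(K-|\Pi|)-o(1).
$$

Subtracting the two estimates proves the upper bound. ∎
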